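\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The second-order term in the right-tail large deviations\\ of directed percolation on a thin rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider last-passage percolation on an $N\times k$ rectangle, with i.i.d.\ weights of mean zero and variance one having a finite exponential moment. Ibrahim proved that on thin rectangles the right tail has the same rate function as the largest eigenvalue of the GUE. We compute the next term in the logarithm of this tail when $N^{1/3}(\log N)^{4/3}\ll k\ll N$. It is $k^{3/2}N^{-1/2}$ times an explicit function, and no weight distribution makes this function vanish identically. It follows that, up to logarithmic factors, the ratio of the two tails stops converging to one at $k=N^{1/3}$, for every such distribution including the Gaussian. We also consider the small deviation inequality to the right of $2\sqrt{Nk}$, known for $k=N^\alpha$ with $\alpha<3/7$. It extends to all $k=o(N)$ when an explicit constant is negative, and it fails for every $\alpha\in(3/7,1)$ when this constant is positive.
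\end{abstract}

\section*{Introduction}

The largest eigenvalue of the Gaussian Unitary Ensemble (GUE) plays the same role for last-passage times near an axis as the normal law does for sums of independent variables. For sums, Cram\'er's theorem says how far this role extends into the tail. The ratio of the true tail to the normal one is governed by a series in the cumulants, and each additional Gaussian moment enlarges the zone in which the ratio tends to one \cite{petrov}. For last-passage times on thin rectangles, Ibrahim \cite{ibrahim} showed that the GUE gives the leading order of the logarithm of the tail. The purpose of this paper is to find out how accurate that approximation is on the right of the mean. We compute its first correction, which has two parts. One comes from the third moment, as in Cram\'er's theorem. The other comes from the corners of the path and is present for every distribution. Matching moments therefore cannot remove the correction.

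We start with the model. Attach i.i.d.\ weights $X_i^{(j)}$ to the sites $(i,j)$, $i,j\ge1$, and let $\Pi(N,k)$ be the set of up/right lattice paths from $(1,1)$ to $(N,k)$. The last-passage time is
\[
G(N,k)=\max_{\pi\in\Pi(N,k)}\sum_{(i,j)\in\pi}X_i^{(j)} .
\]
We write $X$ for a generic weight, and we assume in the whole paper that
\begin{equation}\tag{H}\label{H}
\E X=0,\qquad \E X^2=1,\qquad \E e^{\mu|X|}<\infty\quad\text{for some }\mu>0 .
\end{equation}

\section{Results}\label{sec1}

Given independent Brownian motions $B^{(j)}$, the Brownian last-passage time is
\[
L(N,k)=\sup_{0=s_0\le s_1\le\dots\le s_k=N}\ \sum_{j=1}^k\big[B^{(j)}_{s_j}-B^{(j)}_{s_{j-1}}\big].
\]
It has the law of $\sqrt N\,L(1,k)$, and $L(1,k)$ has the law of the largest eigenvalue of a $k\times k$ GUE matrix \cite{baryshnikov,gtw}. The right tail of this eigenvalue is known precisely \cite{eks}. As $k\to\infty$, locally uniformly in $\eps>0$,
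\begin{equation}\label{gue}
\P\big[L(1,k)\ge2\sqrt k(1+\eps)\big]=\frac{(1+o(1))\,e^{-kJ(\eps)}}{16\pi k\,(\eps(2+\eps))^{3/2}},
\qquad J(\eps)=4\int_0^\eps\sqrt{x(2+x)}\,dx .
\end{equation}

Martin \cite{martin} proved that the limit shape of $G$ is universal to first order near the axis. Baik and Suidan \cite{bs} and Bodineau and Martin \cite{bm} obtained Tracy--Widom fluctuations on thin rectangles by coupling $G$ with $L$. Under \eqref{H}, the result of \cite{bm} covers $k=N^\alpha$ with $\alpha<3/7$. Universality near the axis has since been extended to the directed landscape \cite{mz} and to random walks in random environment \cite{grsz}.

Ibrahim \cite{ibrahim} applied the coupling to large deviations. Under \eqref{H}, he proved that for $\eps>0$,
\begin{equation}\label{ld}
\log\P\big[G(N,k)\ge2\sqrt{Nk}(1+\eps)\big]=-kJ(\eps)+o(k)
\end{equation}
when $k\to\infty$ and $k=o(N/\log^2N)$. For $k=N^\alpha$ and $0<\eps<1$ he also obtained
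\begin{align}
\P\big[G(N,k)\ge2\sqrt{Nk}(1+\eps)\big]&\le C_\alpha\exp(-k\eps^{3/2}/C_\alpha),\label{right}\\
\P\big[G(N,k)\le2\sqrt{Nk}(1-\eps)\big]&\le C_\alpha\exp(-k^2\eps^{3}/C_\alpha).\label{left}
\end{align}
His range for \eqref{right} is $\alpha<3/7$. For \eqref{left} it is $\alpha<1/3$ in general and $\alpha<3/7$ for Gaussian weights. Finer information is available for the solvable weights: the rate functions are explicit in the exponential and geometric cases \cite{seppalainen,johansson}, and precise expansions are known in the geometric case \cite{bcms}.

Our results involve two constants. Let $(S_n)$ be the symmetric random walk whose steps are distributed as $\xi=X-X'$, where $X'$ is an independent copy of $X$. Let $H$ be its first ladder height, that is, its value at the first time $n\ge1$ such that $S_n\ge0$. Then $\E H>0$ and $H$ has moments of all orders \cite{feller,lai}. Set
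\[
\kappa=\E X^3,\qquad \rho=\frac{\E H^2}{2\,\E H}>0 .
\]
Strict ladder heights give the same value of $\rho$. Define
\[
\Gamma(\eps)=\frac\kappa2-\rho+\frac{2\kappa}3\,\eps(2+\eps),\qquad
\Psi(\eps)=2\sqrt{\eps(2+\eps)}\;\Gamma(\eps).
\]
In the asymptotic statements below, $N\to\infty$ and $k$ depends on $N$. The first theorem identifies the error term in \eqref{ld}.

\begin{theorem}\label{th1}
Assume \eqref{H}. Suppose that $k=o(N)$ and $k/(N^{1/3}(\log N)^{4/3})\to\infty$. Then, for every $\eps>0$,
\[
\log\P\big[G(N,k)\ge2\sqrt{Nk}(1+\eps)\big]=-kJ(\eps)+\big(\Psi(\eps)+o(1)\big)\frac{k^{3/2}}{N^{1/2}} .
\]
\end{theorem}

No density is assumed, and lattice weights are allowed. If $\kappa\ne0$, then $\Gamma$ is strictly monotone. If $\kappa=0$, then $\Gamma=-\rho<0$. So $\Psi$ has at most one positive zero, whatever the distribution. This limits the accuracy of the GUE approximation for all weights at once. Let
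\[
\mathcal R(\eps)=\frac{\P[G(N,k)\ge2\sqrt{Nk}(1+\eps)]}{\P[L(1,k)\ge2\sqrt k(1+\eps)]} .
\]

\begin{theorem}\label{th2}
Assume \eqref{H}.
\begin{itemize}
\item[(i)] If $k\to\infty$ and $k=o(N^{1/3}(\log N)^{-2/3})$, then $\mathcal R(\eps)\to1$ for every $\eps>0$.
\item[(ii)] If $k$ is as in Theorem \ref{th1}, then $\mathcal R(\eps)\to0$ when $\Gamma(\eps)<0$, and $\mathcal R(\eps)\to\infty$ when $\Gamma(\eps)>0$. One of these two cases occurs for every $\eps>0$, with at most one exception.
\end{itemize}
\end{theorem}

Part (i) follows quickly from the coupling used in \cite{bm,ibrahim}. We include it to show that the exponent $1/3$ in part (ii) is exact.

For standard normal weights, $\kappa=0$ and $\rho=-\zeta(1/2)/\sqrt\pi\approx0.824$, see \cite{cp}. For centered exponential weights, $\kappa=2$ and $\rho=1$, so that $\Psi(\eps)=\frac83(\eps(2+\eps))^{3/2}$. This agrees with the expansion of the explicit rate function of \cite{seppalainen}.

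The same analysis shows that the range of \eqref{right} depends on the sign of $\Gamma(0)=\kappa/2-\rho$.

\begin{theorem}\label{th3}
Assume \eqref{H}.
\begin{itemize}
\item[(i)] Suppose that $\kappa<2\rho$. There is $c>0$, depending on the law of $X$, such that for all integers $1\le k\le cN$ and all $0<\eps<1$,
\[
\P\big[G(N,k)\ge2\sqrt{Nk}(1+\eps)\big]\le\exp\big(-\tfrac43k\eps^{3/2}\big).
\]
On the other hand, if $k=\lfloor N^\alpha\rfloor$ with $3/7<\alpha<1$, no constant $C_\alpha$ makes \eqref{left} true for all large $N$ and all $0<\eps<1$.
\item[(ii)] Suppose that $\kappa>2\rho$. If $k=\lfloor N^\alpha\rfloor$ with $3/7<\alpha<1$, no constant $C_\alpha$ makes \eqref{right} true for all large $N$ and all $0<\eps<1$. This case occurs for some weights taking three values.
\end{itemize}
\end{theorem}

Case (i) contains all symmetric distributions. For Gaussian weights, the exponent $3/7$ of \cite{ibrahim} can thus be raised to $1$ on the right of the mean, and it cannot be raised on the left. We do not treat the logarithmic window between the two parts of Theorem \ref{th2}, the case $\kappa=2\rho$ of Theorem \ref{th3}, or the second-order term of the left tail.

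The correction in Theorem \ref{th1} corresponds to a displacement of $G$ by $\Gamma(\eps)k$. This is smaller than the error bound $k\log N$ of the coupling, so a different method is needed. We follow the passage times from one antidiagonal to the next, and we evaluate on them a test function built from a Poisson process. The choice of this function is suggested by the two-parameter exponential moment identity of Rains \cite{rains}, as used for exponential weights by Emrah, Janjigian and Sepp\"al\"ainen \cite{ejs}. It remains useful for general weights because all its partial derivatives have known signs. We then add a corrector, as in the perturbed test function method \cite{kushner}. The constant $\rho$ arises there for the same reason as in Siegmund's corrected diffusion approximation for a single random walk \cite{siegmund}.

In Section \ref{sec2} we deduce Theorem \ref{th1} from an expansion of a growth rate, Proposition \ref{prop}. Section \ref{sec3} studies the test function and Section \ref{sec4} proves the proposition. Theorems \ref{th2} and \ref{th3} are proved in Sections \ref{sec5} and \ref{sec6}. Constants may depend on the law of $X$ and may change from line to line.

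\section{Proof of Theorem \ref{th1}}\label{sec2}

\subsection{The growth rate}

For $0\le j\le n$, let $y_j(n)$ be the maximal weight of an up/right path from $(1,1)$ to $(n-j+1,j+1)$, the last site not being counted. Set $y_j(n)=-\infty$ for all other $j$. Then
\[
G(N,k)=y_{k-1}(N+k-2)+X_N^{(k)} .
\]
For $0<\theta<\mu$ and $\beta>0$, put
\[
M_j(n)=\E e^{\theta y_j(n)},\qquad \Sigma_n=\sum_{j=0}^ne^{-\beta j}M_j(n).
\]
By Jensen's inequality, $M_j(n)\ge1$ for $0\le j\le n$. Concatenating paths gives $M_{i+j}(m+n)\ge M_i(m)M_j(n)$. Cutting a path at the $m$-th antidiagonal gives $\Sigma_{m+n}\le\Sigma_m\Sigma_n$. Hence $\Lambda(\theta,\beta)=\lim n^{-1}\log\Sigma_n$ exists and is nonnegative, and for every $n$,
\begin{equation}\label{fekete}
\frac{e^{n\Lambda(\theta,\beta)}}{n+1}\le\max_je^{-\beta j}M_j(n)\le e^{n\Lambda(\theta,\beta)} .
\end{equation}

\begin{proposition}\label{prop}
For $0<z<w$, set $\theta=w-z$ and
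\[
\lambda(z,w)=\frac{w^2-z^2}2+\kappa\,\frac{w^3-z^3}6 .
\]
As $w\to0$, uniformly in $z$ such that $\theta\ge w^3$,
\[
\Lambda\Big(\theta,\ \log\frac wz-\rho\theta\Big)=\lambda(z,w)+o(\theta w^2).
\]
\end{proposition}

We take this proposition for granted in the rest of the section.

\subsection{The upper bound}

Let $a=\sqrt{k/N}$ and $t=2\sqrt{Nk}(1+\eps)$. Write $1+\eps=\cosh\phi$ with $\phi>0$, and choose
\begin{equation}\label{param}
z=ae^{-\phi},\quad w=ae^{\phi},\quad\theta=2a\sinh\phi,\quad\beta=2\phi-\rho\theta,\quad\lambda=\lambda(z,w).
\end{equation}
We have $J(\eps)=\sinh2\phi-2\phi$ and $N(w^3-z^3)=\theta k\,(4(1+\eps)^2-1)$. Therefore
\begin{equation}\label{saddle}
N\lambda+k\beta=\theta t-kJ(\eps)+\theta k\,\Gamma(\eps),\qquad \theta\,\Gamma(\eps)=a\Psi(\eps).
\end{equation}
By \eqref{fekete}, $\E e^{\theta G(N,k)}=M_{k-1}(N+k-2)M_0(1)\le e^{(N+k)\Lambda+k\beta}$. Proposition \ref{prop} now shows that
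\begin{equation}\label{mgf}
\log\E e^{\theta G(N,k)}\le\theta t-kJ(\eps)+\theta k\big(\Gamma(\eps)+o(1)\big)
\end{equation}
as $a\to0$, uniformly for $a^2\le\eps\le\eps_0$, where $\eps_0$ is any fixed number. Since $ak=k^{3/2}N^{-1/2}$, Markov's inequality gives the upper bound in Theorem \ref{th1}.

\subsection{The lower bound}

A single exponential change of measure does not locate the endpoint and the weight of the path accurately enough. We therefore build the path from pieces of geometrically decreasing lengths, each of which corrects the error left by the previous ones.

\begin{lemma}\label{steer}
For every $c\in(0,1)$ there is $C$ with the following property. Let $n\ge2$, $0<\nu\le1$, $0<\delta\le1/C$ and $D\ge\log n$. Let $f_m:\mathbb R^d\to[-\infty,\infty)$, $0\le m\le n$, satisfy $f_0(0)=0$ and
\[
f_{m+m'}(v+v')\ge f_m(v)+f_{m'}(v').
\]
Let $F$ be a $C^2$ function on $\{|p|\le c\}$ with $F(0)=0$ and $|\nabla F(0)|^2\le\delta$, whose Hessian has its eigenvalues in $[c,1/c]$. Assume that for all $m\le n$ and $|p|\le c$,
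\begin{equation}\label{legendre}
\Big|\sup_v\big(f_m(v)+p\cdot v\big)-\nu mF(p)\Big|\le\delta\nu m+D .
\end{equation}
Then there are $m\le n$ and $v$ such that
\[
|v|\le\nu(n-m)\le CD,\qquad f_m(v)\ge-C(\delta\nu n+D\log n).
\]
\end{lemma}

\begin{proof}
Let $C_1=3+1/(2c)$, let $C_2$ be large in terms of $c$, and assume $\delta\le1/C_2$.

Consider first a single piece of length $m$, with $\tau:=\nu m\ge C_2D$. Put $E=\delta\tau+D$, so that $\delta\le E/\tau\le2/C_2$. Let $v^*$ be a target with $|v^*|\le3C_1\sqrt{E\tau}$. By strong convexity there is $p$ with $\tau\nabla F(p)=v^*$ and $|p|=O(\sqrt{E/\tau})$. In particular $|p|\le c/2$. Choose $v$ such that
\[
f_m(v)+p\cdot v\ge\tau F(p)-2E .
\]
For $|h|=\sqrt{E/\tau}$, the bound \eqref{legendre} at $p+h$ gives
\[
h\cdot v\le\tau\big(F(p+h)-F(p)\big)+3E\le h\cdot v^*+C_1E .
\]
Hence $|v-v^*|\le C_1\sqrt{E\tau}$. Since $F(p)\ge-\sqrt\delta\,|p|$, we also get $f_m(v)\ge-CE$.

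Now take $m_i=\lfloor2^{-i}n\rfloor$ for $1\le i\le I$, where $I$ is the last index with $\nu m_I\ge C_2D$. If there is no such index, $m=0$ and $v=0$ satisfy the conclusion. Otherwise choose $v_i$ as above, with target $-(v_1+\dots+v_{i-1})$. Since $m_{i-1}\le3m_i$, induction shows that each target is allowed and that $|v_1+\dots+v_i|\le C_1\sqrt{E_i\tau_i}$. Let $m=\sum m_i$ and $v=\sum v_i$. Then $f_m(v)\ge-C\sum E_i$, $|v|\le\tau_I$, and $m_I\le n-m\le2^{-I}n+I$. The lemma follows.
\end{proof}

Keep the parameters \eqref{param}, with $\eps$ in a compact subset of $(0,\infty)$. All estimates below are uniform on this set. Let $n=N+k-2$ and $\nu=(k-1)/n$. Since $ak\to\infty$, we have $\nu=a^2(1+O(a))$. For $v\in\mathbb R^2$ define
\[
f_m(v)=\log\P[y_j(m)\ge s]+\theta s-\beta j-\lambda m,\qquad s=\frac{tm}n+\frac{v_1}a,\quad j=\nu m-v_2 .
\]
These functions are superadditive, by concatenation of paths.

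Let us check \eqref{legendre}. If $\theta'$ is of order $a$ and $0\le j\le m\le n$, then
\begin{equation}\label{tailmgf}
\frac{\E e^{\theta'y_j(m)}}{4N^2}\le\sup_se^{\theta's}\,\P[y_j(m)\ge s]\le\E e^{\theta'y_j(m)} .
\end{equation}
The second inequality is Markov's. For the first, write the expectation, which is at least $1$, as $\int\theta'e^{\theta's}\P[y_j(m)\ge s]\,ds$. Since $\P[y_j(m)\ge s]\le C^me^{-\mu s}$, the range $|s|\ge N^2$ contributes at most $1/2$.

For small $p$, let $\lambda_p=\lambda(z_p,w_p)$, where
\[
w_p-z_p=\theta+ap_1,\qquad\log(w_p/z_p)-\rho(w_p-z_p)=\beta+p_2 .
\]
By \eqref{fekete}, \eqref{tailmgf} and Proposition \ref{prop}, condition \eqref{legendre} holds with $\delta=o(a)$, $D=C\log N$ and
\[
F(p)=\nu^{-1}\big(\lambda_p-\lambda-ap_1t/n\big)+p_2 .
\]
Let $\Phi(x,y)=x^2/(2\tanh(y/2))$, so that $(w^2-z^2)/2=\Phi(w-z,\log(w/z))$. Up to an error $O(a)$ in $C^2$ norm, $F(p)$ equals
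\[
\Phi(2\sinh\phi+p_1,\,2\phi+p_2)-\Phi(2\sinh\phi,\,2\phi)-2p_1\cosh\phi+p_2 .
\]
This function has zero gradient at $0$. Its Hessian is positive definite, because $\tanh''<0$ on $(0,\infty)$. After adding $O(a^2)$ to $\delta$, we may apply Lemma \ref{steer}.

Let $m,j,s$ correspond to the point given by the lemma, and put $m'=n-m$ and $j'=k-1-j$. Then
\[
0\le j'\le2\nu m'=O(\log N),\qquad|t-s|=O(a^{-1}\log N).
\]
So $\lambda m'$, $\beta j'$ and $\theta(t-s)$ are all $O(\log N)$. Also $\lambda(n-N)=o(ak)$. By \eqref{saddle},
\[
\log\P[y_j(m)\ge s]\ge-kJ(\eps)+ak\big(\Psi(\eps)-o(1)\big)-C\log^2N .
\]
Since $0\le j'\le m'$, we can continue to $(N,k)$ along a fixed path. Its $m'+1$ weights are independent of $y_j(m)$, and their sum is at least $-\sqrt{2(m'+1)}$ with probability at least $1/2$. The same lower bound therefore holds for $\log\P[G(N,k)\ge t-Ca^{-1}\log N]$.

Finally, replace $\eps$ by $\eps+C\log N/(2k)$. This restores the level $t$ and changes $kJ(\eps)$ by $O(\log N)$. The assumption on $k$ says that $\log^2N=o(ak)$, so Theorem \ref{th1} is proved. \qed

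\section{Poisson points and the test function}\label{sec3}

Fix $0<z<w$, and set $\theta=w-z$ and $q=z/w$. Let $T_0=0$, and let $T_1<T_2<\cdots$ be the points of a Poisson process of rate $z$. For a nondecreasing sequence $x=(x_j)_{j\ge0}$ with $\limsup x_j/j<1/w$, define
\[
u(x)=\E\exp\Big(\theta\max_{j\ge0}(x_j-T_j)\Big).
\]
Since $\E e^{-\theta T_j}=q^j$ and $\log(1/q)\ge\theta/w$,
\begin{equation}\label{usand}
\max_jq^je^{\theta x_j}\le u(x)\le\sum_jq^je^{\theta x_j}<\infty .
\end{equation}
Derivatives of $u$ are always taken at strictly increasing sequences. We write $u_j^{(p)}=\partial_j^pu$.

To compute the derivatives, introduce
\begin{gather*}
A_j(s)=q^je^{ws}\quad(j\le0),\qquad A_j(s)=z\int_{x_{j-1}}^sA_{j-1}(t)\,dt\quad(j\ge1),\\
B_j(s)=e^{-zs}\,\P[s+T_i\ge x_{j+i}\text{ for all }i\ge1]\quad(j\ge0).
\end{gather*}
For every $j$ we have $A_j'=zA_{j-1}$. On $[x_{j-1},\infty)$, or on $\mathbb R$ if $j\le0$, the function $A_j$ and all its derivatives are nonnegative, and $A_j(s)\le q^je^{ws}$. Conditioning on $T_1$ gives
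\begin{equation}\label{Brec}
B_j(s)=z\int_{s\vee x_{j+1}}^\infty B_{j+1}(t)\,dt .
\end{equation}
So $b_j:=B_j(x_j)$ depends only on $x_{j+1},x_{j+2},\dots$ Moreover $b_j\ge b_{j+1}$, because $e^{zt}B_{j+1}(t)$ is nondecreasing.

Now write
\[
u(x)=\theta\int_{\mathbb R}e^{\theta s}\,\P[s+T_j<x_j\text{ for some }j]\,ds .
\]
Under $e^{\theta s}ds\otimes\P$, the points $t_i=s+T_i$, $0\le i\le j$, have density $z^je^{wt_0-zt_j}$ on $\{t_0<\dots<t_j\}$. Raising $x_j$ by $h$ adds the event that $x_j\le t_j<x_j+h$ and $t_i\ge x_i$ for all $i\ne j$. This event has measure $\int_{x_j}^{x_j+h}A_jB_j$. Consequently,
\begin{equation}\label{pure}
u_j^{(p)}=\theta z^{p-1}A_{j-p+1}(x_j)\,b_j\ge0\qquad(p\ge1).
\end{equation}

\begin{lemma}\label{global}
\begin{itemize}
\item[(a)] A partial derivative of $u$ involving exactly $m\ge1$ distinct indices is zero or has the sign $(-1)^{m-1}$.
\item[(b)] For $p\ge1$, we have $\sum_ju_j^{(p)}=(w^p-z^p)\,u\le p\,\theta w^{p-1}u$.
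\item[(c)] For every $j$, we have $\sum_{i\ne j}|\partial_i\partial_ju|\le u_j^{(2)}$. For $2\le p\le4$,
\[
\sum_{i_2,\dots,i_p}|\partial_j\partial_{i_2}\cdots\partial_{i_p}u|\le C\,u_j^{(p)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $A_{i,i+1}=z$, and let $A_{i,j}(s)=z\int_{x_{j-1}}^sA_{i,j-1}$ for $j>i+1$. Iterating \eqref{Brec} gives $b_i=\int_{x_j}^\infty A_{i,j}B_j$, so $\partial_jb_i=-A_{i,j}(x_j)b_j$. Hence, for $j_1<\dots<j_m$,
\begin{equation}\label{mixed}
(-1)^{m-1}\partial_{j_1}\cdots\partial_{j_m}u=\theta A_{j_1}(x_{j_1})A_{j_1,j_2}(x_{j_2})\cdots A_{j_{m-1},j_m}(x_{j_m})\,b_{j_m}.
\end{equation}
Each variable $x_{j_l}$ enters the right-hand side only as the argument of one factor, and all derivatives of that factor are nonnegative.

(b) For $p\ge-1$, let $D_p=\sum_{j\ge0}z^pA_{j-p}(x_j)b_j$, so that $D_{-1}=0$. By \eqref{pure} it suffices to show that
\begin{equation}\label{Drec}
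D_{p+1}=zD_p+w^{p+1}u .
\end{equation}
Both sides make sense for nondecreasing $x$, and the terms of $D_p$ are at most $w^pq^je^{\theta x_j}$. Replacing $x_j$ by $x_{j\wedge M}$ and letting $M\to\infty$, we may assume that $x$ is bounded.

Fix $s>\sup x_j$, so that $B_j(s)=e^{-zs}$. Put $I_j=z^{p+1}\int_{x_j}^sA_{j-p-1}B_j$. Integrating the derivative of $z^pA_{j-p}B_j$ over $[x_j,s]$, with the help of \eqref{Brec}, we get
\[
z^pA_{j-p}(s)e^{-zs}-z^pA_{j-p}(x_j)b_j=I_j-I_{j+1}.
\]
Here $I_j\to0$. With $Z=\max_j(x_j-T_j)$, we have
\[
I_0=w^{p+1}\int_{x_0}^se^{\theta t}\,\P[Z\le t]\,dt=w^{p+1}\,\frac{e^{\theta s}-u}\theta .
\]
Summing over $j$ yields
\[
D_p=z^pe^{-zs}\sum_{j\ge-p}A_j(s)-w^{p+1}\,\frac{e^{\theta s}-u}\theta .
\]
Since $z^{p+1}e^{-zs}A_{-p-1}(s)=w^{p+1}e^{\theta s}$, this implies \eqref{Drec}.

(c) Let $\mathcal D$ be a partial derivative whose set of indices is $\mathcal I\ne\emptyset$. Apply $(-1)^{|\mathcal I|-1}\mathcal D$ to the identity in (b). By (a), the right-hand side and the terms with index in $\mathcal I$ are nonnegative, while the other terms are nonpositive. Therefore
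\[
\sum_{i\notin\mathcal I}|\partial_i^p\mathcal Du|\le\sum_{i\in\mathcal I}|\partial_i^p\mathcal Du| .
\]
To justify this inequality, apply difference quotients to the series and use Fatou's lemma on the terms $i\notin\mathcal I$. The first claim is the case $\mathcal D=\partial_j$, $p=1$. The second follows by using the inequality to remove the indices different from $j$, one at a time.
\end{proof}

The next lemma describes $u$ when neighbouring coordinates are close. Let $g_j=x_j-x_{j-1}$ for $j\ge1$, and $g_0=\infty$.

\begin{lemma}
For $j\ge1$ and $\ell>0$,
\begin{gather}
|u_j^{(1)}-g_ju_j^{(2)}|\le g_j^2u_j^{(3)},\qquad
|\partial_{j-1}\partial_ju+u_j^{(2)}|+\sum_{i\ne j-1,j}|\partial_i\partial_ju|\le2g_ju_j^{(3)},\label{l1}\\
u_j^{(3)}\le zu_{j-1}^{(2)}+g_ju_j^{(4)},\label{l2}\\
u_j^{(3)}\le\ell^{-1}u_j^{(2)}+\ell\,u_j^{(4)}\quad\text{if }g_{j-1}\ge\ell,\label{l3}\\
u_j^{(2)}\le(g_{j-1}+g_j)\,u_j^{(3)}\quad\text{if }j\ge2.\label{l4}
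\end{gather}
\end{lemma}

\begin{proof}
We use \eqref{pure}, Taylor's formula at $x_j$, and the monotonicity of the derivatives of the functions $A_i$. The first bound in \eqref{l1} comes from $A_j(x_{j-1})=0$. By \eqref{mixed},
\[
u_j^{(2)}+\partial_{j-1}\partial_ju=\theta z\big(A_{j-1}(x_j)-A_{j-1}(x_{j-1})\big)b_j\in[0,\,g_ju_j^{(3)}] .
\]
By Lemma \ref{global}(c), the same quantity bounds the sum in \eqref{l1}. For \eqref{l2}, compare $A_{j-2}(x_j)$ with $A_{j-2}(x_{j-1})$ and use $b_j\le b_{j-1}$. Finally, \eqref{l3} comes from $A_{j-1}(x_j-\ell)\ge0$, and \eqref{l4} from $A_{j-1}(x_{j-2})=0$.
\end{proof}

\section{Ladder heights and the growth rate}\label{sec4}

In this section we prove Proposition \ref{prop}. Fix $0<\eta<\min(1,\rho/2)$ and a sign $\sigma=\pm1$. Set
\[
K=\log^2(1/w),\qquad\ell=w^{-1/4},\qquad r=\rho+\sigma(\eta+\ell^{-1}).
\]
The constants in $C$ and $O(\cdot)$ do not depend on $\eta$, and $w$ is taken small in terms of $\eta$. We will show that, for $\theta\ge w^4$,
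\begin{equation}\label{goal}
\sigma\Big[\Lambda\Big(\theta,\ \log\frac wz-r\theta\Big)-\lambda(z,w)\Big]\ge-C\eta\,\theta w^2 .
\end{equation}

This is enough. Indeed, keep $\theta$ fixed and move $\log(w/z)$ by $(r-\rho)\theta$. The derivative of $z$ with respect to $\log(w/z)$ is $-zw/\theta$. So $z$ and $w$ move by $O(\eta w^2)$, and $\lambda$ moves by $O(\eta\theta w^2)$. Applying \eqref{goal} at the new point, for both signs and arbitrarily small $\eta$, gives the proposition.

\subsection{The corrector}

Let $\mathbb D$ be the set of nonnegative elements of the closed group generated by the support of $\xi$. For functions on $\mathbb D$, define
\[
\mathcal Lf(d)=\E f\big((d+\xi)^+\big)-f(d).
\]

\begin{lemma}\label{chi0}
There is a bounded function $\chi_0$ on $\mathbb D$, tending to $0$ at infinity, such that $\mathcal L\big[\tfrac12(\cdot+\rho)^2+\chi_0\big]=1$.
\end{lemma}

\begin{proof}
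For real $d$, let $O_d$ be the value of $-(d+S_n)$ at the first $n\ge0$ such that $d+S_n\le0$. Put
\[
V(d)=\tfrac12d^2+\rho d+\E\big[\rho O_d-\tfrac12O_d^2\big].
\]
Then $V=0$ on $(-\infty,0]$, so $\mathcal LV(d)=\E V(d+\xi)-V(d)$. For $d>0$, the Markov property shows that this equals $\frac12\E\xi^2=1$. For $d=0$ it equals $1+\E[\rho H-\frac12H^2]$ by symmetry, and this is again $1$ by the definition of $\rho$.

For $d>0$, the variable $O_d$ is the overshoot over $d$ of a renewal process with steps distributed as $H$. The law of $H$ generates the same closed group as that of $\xi$. By the renewal theorem \cite{feller}, $\E O_d$ and $\E O_d^2$ are bounded on $\mathbb D$ and converge as $d\to\infty$ in $\mathbb D$. Take for $\chi_0$ the function $\E[\rho O_d-\frac12O_d^2]$ minus its limit.
\end{proof}

We now turn this identity into an inequality with some room at small $d$. That room will absorb the error terms. Let $Q_h(d)=((h-d)^+)^2/(2h)$. Let $\omega$ equal $1$ on $[0,3K]$, equal $0$ on $[6K,\infty)$, and be linear in between. Define
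\[
\chi=\omega\chi_0+\sigma\big(\eta\,Q_{8K}+\ell^{-1}Q_\ell\big),\qquad
\Theta=\mathcal L\big[\tfrac12(\cdot+r)^2+\chi\big]-1 .
\]
The function $\chi$ is $O(K)$, vanishes on $[\ell,\infty)$, and is $2\eta$-Lipschitz on $[6K,\infty)$. With $\pi=(d+\xi)^-$, we can also write
\begin{equation}\label{Theta}
\Theta(d)=\E\Big[\pi\big(d+r+\xi+\tfrac12\pi\big)+\chi(d+\xi+\pi)-\chi(d)\Big].
\end{equation}

\begin{lemma}\label{gain}
Let $c_0=\frac18\E\min(\xi^2,1)$. For all $d\in\mathbb D$,
\[
\sigma\Theta(d)\ge\gamma(d)-O(w^{10}),\qquad\text{where}\quad
\gamma(d)=c_0\Big(\frac\eta{8K}\one_{d\le8K}+\frac1{\ell^2}\one_{d\le\ell}\Big).
\]
\end{lemma}

\begin{proof}
Let $\tilde Q_h(d)=d+Q_h(d)$. By Lemma \ref{chi0} and the choice of $r$,
\[
\Theta=\sigma\big(\eta\,\mathcal L\tilde Q_{8K}+\ell^{-1}\mathcal L\tilde Q_\ell\big)-\mathcal L[(1-\omega)\chi_0].
\]
The function $d\mapsto\tilde Q_h(d^+)$ is $C^1$ and convex on $\mathbb R$, with second derivative $1/h$ on $(0,h)$. Since $\xi$ is symmetric, Taylor's formula gives $\mathcal L\tilde Q_h(d)\ge2c_0h^{-1}\one_{d\le h}$ for $h\ge2$.

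With $d'=(d+\xi)^+$, the remaining term is
\[
\mathcal L[(1-\omega)\chi_0](d)=(1-\omega(d))\,\mathcal L\chi_0(d)+\E\big[\chi_0(d')(\omega(d)-\omega(d'))\big].
\]
For $d\ge3K$, we have $\mathcal L\chi_0(d)=\frac12\E[(d+\xi+\rho)^2-\rho^2;\ \xi<-d]=O(w^{10})$ by \eqref{H}. In the last expectation, the event $|\xi|>2K$ contributes $O(w^{10})$. Outside this event, $\omega(d)\ne\omega(d')$ forces $d\le8K$ and $d'\ge K$. Since $\chi_0$ tends to $0$, this part is $o(1/K)\one_{d\le8K}$, which is at most $\gamma(d)$ in absolute value.
\end{proof}

\subsection{Truncation and the gaps}

Let $n_0=\lceil w^{-7}\rceil$. Replace every weight with $|X|>K$ by an independent sample of the law of $X$ conditioned on $|X|\le K$. The new weights are i.i.d.\ with this conditioned law. They are independent of $Y=\sum2|X|\one_{|X|>K}$, where the sum runs over the first $n_0$ antidiagonals. Each $y_j(n_0)$ changes by at most $Y$, and $\E e^{\pm\theta Y}\to1$ by \eqref{H}. So $M_j(n_0)$ changes by a factor $1+o(1)$, uniformly in $j$.

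In the rest of this section $y_j(n)$ refers to the new weights, while $\Lambda$, $\chi$ and $\Theta$ keep their meaning. The new weights are bounded by $K$, and their first three moments are $0,1,\kappa$ up to $O(w^{10})$.

Fix $n\ge1$. Denote by $X_0,\dots,X_n$ the weights of the sites $(n-j+1,j+1)$, and complete them to an infinite i.i.d.\ sequence. A prime will indicate a quantity at time $n+1$. Thus $y_j'=\max(y_j+X_j,\,y_{j-1}+X_{j-1})$. Define
\[
\bar y_j=\max_{i\le j}y_i,\qquad d_j=\bar y_j-\bar y_{j-1}\quad(j\ge1),\qquad d_0=\infty,
\]
and write the increments as $\Delta_j=\bar y_j'-\bar y_j=X_j+\pi_j$. For $j\ge1$ the gap $d_j$ lies in $\mathbb D$, since it is a difference of two sums of $n$ weights. From $\bar y_j'=\max_{i\le j}(y_i+X_i)$ we obtain
\begin{equation}\label{free}
|\Delta_j|\le K,\qquad\text{and}\qquad\pi_j=0\ \text{ if }d_j>2K .
\end{equation}
Furthermore, for $j\ge1$,
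\begin{equation}\label{lindley}
\pi_j=(d_j+X_j-X_{j-1})^-\quad\text{if }d_{j-1}>4K .
\end{equation}
Indeed, in that case the gap of index $j-1$ exceeded $2K$ at time $n-1$. So $\bar y_{j-1}(n)$ equals $y_{j-1}(n-1)$ plus the weight of the corresponding site, which is at most $y_j(n)$. Hence $y_j=\bar y_j$ at time $n$, and $\bar y'_j=\max(\bar y_j+X_j,\,\bar y_{j-1}+X_{j-1})$.

\subsection{One step of the evolution}

Evaluate $u$ and its derivatives at $x_j=\bar y_j+rj$, so that $g_j=d_j+r$. Set
\[
U=u+\sum_{j\ge1}u_j^{(2)}\chi(d_j).
\]
By Lemma \ref{global}(b), $U=u\,(1+O(K\theta w))$. Let $\E_n$ denote expectation over $(X_j)_{j\ge0}$, and let $\lambda=\lambda(z,w)$.

\begin{lemma}\label{step}
Almost surely, $\sigma\big(\E_nU'-U-\lambda u\big)\ge-C\eta\,\theta w^2u$.
\end{lemma}

\begin{proof}
Let $\mathcal G=\sum_{j\ge1}\gamma(d_j)u_j^{(2)}\ge0$. Call a quantity \emph{negligible} if its absolute value is at most $o(1)(\mathcal G+\theta w^2u)$, with a deterministic $o(1)$ that is uniform in $n$ and $z$.

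\medskip\noindent\emph{Step 1: third derivatives at small gaps.} Put
\[
\mathcal B_1=\ell\sum_{j\ge2}u_j^{(3)}\one_{d_{j-1}\le\ell,\ d_j\le2\ell},\qquad
\mathcal B_2=\sum_{j\ge1}u_j^{(3)}\one_{d_j\le8K}.
\]
Apply \eqref{l2} to the terms of $\mathcal B_1$, and \eqref{l3} to the terms of $\mathcal B_2$ with $d_{j-1}>\ell$. With Lemma \ref{global}(b), this gives
\[
\mathcal B_1\le C\ell^3w\,\mathcal G+C\ell^2\theta w^3u,\qquad
\mathcal B_2\le\mathcal B_1+\frac{CK}{\eta\ell}\,\mathcal G+C\ell\,\theta w^3u .
\]
Since $\ell=w^{-1/4}$, both sums are negligible, even after multiplication by a fixed power of $K$.

\medskip\noindent\emph{Step 2: the increment of $u$.} Along the segment from $x$ to $x+\Delta$, the sequences are strictly increasing and $u$ is at most $e^{\theta K}u(x)$. By Lemma \ref{global},
\[
u(x+\Delta)-u(x)=P(\Delta)+O(K^4\theta w^3u),
\]
where $P$ is the sum of the Taylor terms of orders $1$, $2$ and $3$.

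The presence of infinitely many coordinates causes no difficulty, here or in Step 3. The sequence $\Delta_j$ is eventually constant. If we multiply it by $\min(1,(2-j/M)^+)$ with $M$ large, only finitely many coordinates move and the sequences stay strictly increasing. We then let $M\to\infty$. The values of $u$ and of each $b_j$ converge because $T_i/i\to1/z>r$, and the sums converge by domination.

By independence and Lemma \ref{global},
\[
\E_nP\big((X_j)_j\big)=\frac12\sum_ju_j^{(2)}+\frac\kappa6\sum_ju_j^{(3)}+O(w^{10}\theta u)=\lambda u+O(w^{10}\theta u).
\]
Every term of $P(\Delta)-P((X_j)_j)$ contains a factor $\pi_j$, which vanishes unless $d_j\le2K$. By Lemma \ref{global}(c), the cubic terms sum to $O(K^3\mathcal B_2)$. The linear and quadratic terms sum to
\[
\sum_{j\ge1}\pi_j\Big[u_j^{(1)}+\sum_i\big(X_i+\tfrac12\pi_i\big)\partial_i\partial_ju\Big].
\]
By \eqref{l1}, this equals
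\[
\sum_{j\ge1}u_j^{(2)}\pi_j\Big[g_j+X_j-X_{j-1}+\tfrac12(\pi_j-\pi_{j-1})\Big]+O(K^3\mathcal B_2).
\]

\noindent\emph{Step 3: the increment of the corrector.} The increment of $U-u$ is
\[
\sum_{j\ge1}u_j^{(2)}\big(\chi(d_j')-\chi(d_j)\big)+\sum_{j\ge1}\sum_i\Delta_i\,\chi(d_j')\,\partial_i\partial_j^2u+O(K^3\theta w^3u).
\]
We bound the double sum with Lemma \ref{global}(c). Replacing $\Delta_i$ by $X_i$ costs $O(K^2\mathcal B_2)$. The terms with $d_j>2\ell$ vanish. Among the others, those with $d_j\le8K$ or $d_{j-1}\le\ell$ contribute $O(K^2(\mathcal B_1+\mathcal B_2))$.

For the remaining $j$, \eqref{free} gives $d_j'=d_j+X_j-X_{j-1}\ge6K$. The Lipschitz bound on $\chi$ then yields
\[
\big|\E_n[X_i\chi(d_j')]\big|\le2\eta\,\E_n\big[|X_i|\,|X_j-X_{j-1}|\big]+O(Kw^{10})\le C\eta .
\]
So these terms contribute $O(\eta\theta w^2u)$ in expectation.

\medskip\noindent\emph{Step 4: conclusion.} Up to negligible terms, Steps 2 and 3 give
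\[
\E_nU'-U-\lambda u=\sum_{j\ge1}u_j^{(2)}\Theta_j+O(\eta\theta w^2u),
\]
where
\[
\Theta_j=\E_n\Big[\pi_j\big(d_j+r+X_j-X_{j-1}+\tfrac12(\pi_j-\pi_{j-1})\big)+\chi(d_j')-\chi(d_j)\Big].
\]
Suppose first that $d_{j-1}>\ell$. By \eqref{free} and \eqref{lindley}, $\Theta_j$ is then the expectation \eqref{Theta} at $d=d_j$, computed with the truncated weights. The integrand in \eqref{Theta} is $O(K+\xi^2)$ uniformly in $d$, so truncation changes the expectation by $O(w^{10})$. Lemma \ref{gain} gives $\sigma\Theta_j\ge\gamma(d_j)-O(w^{10})$.

Suppose next that $d_{j-1}\le\ell$. Both $\Theta_j$ and $\gamma(d_j)$ are $O(K^2)$, and both vanish when $d_j>2\ell$. By \eqref{l4}, the sum of $u_j^{(2)}(|\Theta_j|+\gamma(d_j))$ over such $j$ is $O(K^2\mathcal B_1)$.

Altogether,
\[
\sigma\big(\E_nU'-U-\lambda u\big)\ge(1-o(1))\,\mathcal G-(C\eta+o(1))\,\theta w^2u .
\]
Since $\mathcal G\ge0$, the lemma follows.
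\end{proof}

We can now prove \eqref{goal}. Both $\lambda(U-u)/U$ and $\lambda^2$ are $o(\theta w^2)$. Lemma \ref{step} therefore gives $\sigma\big(\log(\E_nU'/U)-\lambda\big)\ge-C\eta\theta w^2$. Iterating from time $1$ to time $n_0$, we obtain
\[
\sigma\big(\log\E U(n_0)-\log\E U(1)-(n_0-1)\lambda\big)\ge-C\eta\,\theta w^2n_0 .
\]
Let $\beta=\log(w/z)-r\theta$. Then $\beta\ge\theta/(2w)\ge w^3/2$, and \eqref{usand} shows that
\[
\max_je^{\theta y_j-\beta j}\le u\le\frac1{1-e^{-\beta}}\sum_je^{\theta y_j-\beta j}.
\]
Thus $\log\E U(1)=O(\log(1/w))$. By \eqref{fekete} and the truncation estimate, we also have $\log\E U(n_0)=n_0\Lambda(\theta,\beta)+O(\log(1/w))$. Since $\log(1/w)/n_0=o(\theta w^2)$, this proves \eqref{goal}, and Proposition \ref{prop} with it. \qed

\section{Tail ratios and the KMT approximation}\label{sec5}

Part (ii) of Theorem \ref{th2} follows from Theorem \ref{th1} and \eqref{gue}, which together give $\log\mathcal R(\eps)=(\Psi(\eps)+o(1))\,k^{3/2}N^{-1/2}$.

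For part (i) we use the coupling of \cite{bm,ibrahim}. Let $S_i^{(j)}=X_1^{(j)}+\dots+X_i^{(j)}$. By the Koml\'os--Major--Tusn\'ady theorem \cite{kmt}, each row can be coupled with its Brownian motion, independently of the other rows, so that for all $x>0$,
\[
\P\Big[\max_{i\le N}|S_i^{(j)}-B_i^{(j)}|>C\log N+x\Big]\le Ce^{-x/C}.
\]
Associate with the jump times $s_j$ the lattice path that leaves row $j$ at column $\max(1,\lceil s_j\rceil)$. Every lattice path arises in this way. Hence $|G(N,k)-L(N,k)|\le W_1+\dots+W_k$, where
\[
W_j=2\max_{i\le N}|S_i^{(j)}-B_i^{(j)}|+2\sup_{s,s'\le N,\ |s-s'|\le1}|B_s^{(j)}-B_{s'}^{(j)}| .
\]
The $W_j$ are independent, and $\E e^{cW_j}\le N^C$ for some $c>0$. So for $C'$ large enough,
\[
\P\big[|G(N,k)-L(N,k)|\ge C'k\log N\big]\le N^{-k}.
\]
This probability is negligible compared with \eqref{gue}. Moving the level by $C'k\log N$ changes $\eps$ by $O(\sqrt{k/N}\log N)$, which is $o(1/k)$ under the assumption of (i). By \eqref{gue}, such a change multiplies the GUE tail by $1+o(1)$. This proves Theorem \ref{th2}. \qed

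\section{Small deviation inequalities}\label{sec6}

We keep the notation $a$, $t$ and \eqref{param} of Section \ref{sec2}. If $k=\lfloor N^\alpha\rfloor$ with $3/7<\alpha<1$, then $ka^{3/2}=k^{7/4}N^{-3/4}$ grows like a positive power of $N$.

\subsection{The case $\kappa<2\rho$}

Fix $\eta>0$. By \eqref{mgf} and Markov's inequality, for $a$ small enough and all $a^2\le\eps\le1$,
\begin{equation}\label{chernoff}
\P\big[G(N,k)\ge2\sqrt{Nk}(1+\eps)+(\Gamma(\eps)+\eta)k\big]\le e^{-kJ(\eps)} .
\end{equation}
This extends to $0<\eps<a^2$. Indeed, $2\sqrt{Nk}\,a^2=o(k)$, so it suffices to use the bound at $\eps=a^2$ with $\eta/2$ in place of $\eta$.

Apply \eqref{chernoff} at $\eps/2$, with $\eta=-\Gamma(0)$. For small $a$, we have $(\Gamma(\eps/2)-\Gamma(0))k\le|\kappa|\eps k\le\sqrt{Nk}\,\eps$. Moreover $J(\eps/2)\ge\frac43\eps^{3/2}$. This gives the inequality in Theorem \ref{th3}(i).

Now let $k=\lfloor N^\alpha\rfloor$ with $3/7<\alpha<1$. Apply \eqref{chernoff} with $\eta=-\Gamma(0)/8$ and $\eps=\eta a$. The level is then at most $2\sqrt{Nk}-4\eta k$ for large $N$, and $kJ(\eta a)\to\infty$. Hence
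\[
\P\big[G(N,k)\le2\sqrt{Nk}(1-2\eta a)\big]\longrightarrow1 .
\]
Since $k^2a^3\to\infty$, this contradicts \eqref{left}. \qed

\subsection{The case $\kappa>2\rho$}

Let $k=\lfloor N^\alpha\rfloor$ with $3/7<\alpha<1$. Fix $\eta>0$ and take $\eps=\eta a$ in \eqref{param}. Then $\theta^2\sim8\eta a^3$, so $\log^2N=o(\theta k)$. Put $Z=G(N,k)-2\sqrt{Nk}$. We first show that
\begin{equation}\label{lowmgf}
\log\E e^{\theta Z}\ge\big(\Gamma(0)-o(1)\big)\theta k .
\end{equation}

We use Lemma \ref{steer} in dimension one, with $n=N+k-2$, $\nu=\phi(k-1)/n$ and
\[
f_m(v)=\log M_j(m)-\beta j-\lambda m,\qquad j=(\nu m-v)/\phi .
\]
Let $\lambda_p=\lambda(z_p,w_p)$, where $w_p-z_p=\theta$ and $\log(w_p/z_p)=(2+p)\phi$. By \eqref{fekete} and Proposition \ref{prop}, condition \eqref{legendre} holds with $\delta=o(a)$, $D=C\log N$ and $F(p)=\nu^{-1}(\lambda_p-\lambda)+p$. Up to an error $O(a)$ in $C^2[-1,1]$, this function equals
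\[
\frac{2\sinh^2\phi}\phi\Big(\coth\big((1+\tfrac p2)\phi\big)-\coth\phi\Big)+p .
\]
The latter has zero derivative at $0$. As $\phi\to0$, it converges in $C^2$ to $4/(2+p)-2+p$, whose second derivative is positive. So the lemma applies, after adding $O(a^2)$ to $\delta$.

As in Section \ref{sec2}, the remainders $m'=n-m$ and $j'=k-1-j$ satisfy $0\le j'\le m'$ and $\lambda m'+\beta j'=O(\log N)$. Since $M_{j'}(m')\ge1$ and $M_0(1)\ge1$,
\[
\log\E e^{\theta G(N,k)}\ge\log M_j(m)\ge N\lambda+k\beta-o(\theta k).
\]
By convexity, $kJ(\eps)\le k\eps J'(\eps)=2\theta\sqrt{Nk}\,\eps$. Together with \eqref{saddle}, this proves \eqref{lowmgf}.

Suppose now that \eqref{right} holds. Let $\theta_1=\sqrt5\,a$. By \eqref{mgf} at $\eps=1/2$, we have $\log\E e^{\theta_1Z}\le\theta_1\sqrt{Nk}+O(ak)$. Since $\theta=o(\theta_1)$, for large $N$,
\[
\E\big[e^{\theta Z};\,Z\ge2\sqrt{Nk}\big]\le e^{-2(\theta_1-\theta)\sqrt{Nk}}\,\E e^{\theta_1Z}\le1 .
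\]
Integrating \eqref{right} over the remaining range gives
\[
\E e^{\theta Z}\le2+2C_\alpha\theta\sqrt{Nk}\int_0^1\exp\Big(k\Big(\frac{2\theta x}a-\frac{x^{3/2}}{C_\alpha}\Big)\Big)dx .
\]
The exponent is at most $2C_\alpha^2k(\theta/a)^3$. Therefore $\log\E e^{\theta Z}\le(16C_\alpha^2\eta+o(1))\,\theta k$. For small $\eta$ this contradicts \eqref{lowmgf}, because $\Gamma(0)>0$.

It remains to give an example. Let $Y$ take the values $0,1,2$ with probabilities $1-3p,\,p,\,2p$. Let $s^2$ be its variance, and let $X=(Y-\E Y)/s$. As $p\to0$,
\[
\frac{s\kappa}2=\frac{\E(Y-\E Y)^3}{2s^2}\longrightarrow\frac{17}{18}.
\]
The strict ladder height of the integer-valued walk $sS_n$ equals $2$ with some probability $b$, and $1$ otherwise. With $Y'$ an independent copy of $Y$, the function $(\E y^{Y-Y'}-1)/p$ converges to $(y+y^{-1}-2)+2(y^2+y^{-2}-2)$, which has a simple zero at $-1/2$. So the equation $\E y^{Y-Y'}=1$ has a root $y$ tending to $-1/2$.

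The martingale $y^{-sS_n}$ is bounded up to the first strict ladder time. Stopping it there gives $(1-b)y^{-1}+by^{-2}=1$, that is, $b=-y$. Thus $b\to1/2$, and
\[
s\rho=\frac{1+3b}{2(1+b)}\longrightarrow\frac56<\frac{17}{18}.
\]
Hence $\kappa>2\rho$ for small $p$. This completes the proof of Theorem \ref{th3}. \qed

\end{document}
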